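# One Unit per Block: A Sharp Threshold for Block Particle Filtering and Parameter Learning under Strong Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

Block particle filters are used to fit networks of strongly coupled stochastic systems, often with a single unit in each block. Their dimension-free error bounds, however, require weak interactions on sparse graphs. We prove a small-gain theorem for the strongly coupled case. Each unit has a gain, which measures the error of its own filter when the unit is run alone. Let $A$ be the coupling matrix with its columns scaled by these gains. If $\|A\|_{\rm op}<1$, the expected deficit of the block log-likelihood over $N$ time steps is at most $2N\|A\|_F^2/(1-\|A\|_{\rm op})^2$ for the entire network. No sparsity, ergodicity or decay of correlations is assumed. The threshold $1$ and the order $N\|A\|_F^2$ are both optimal. For regular units with bounded densities, we obtain time-uniform filter bounds with a number of particles independent of the network size. Under a single-unit identifiability condition, we also obtain estimation rates for the iterated block particle filter with vanishing perturbations.

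## 1 Introduction

Section 1.1 describes the question and earlier work, Section 1.2 summarizes the results, and Section 1.3 gives the plan of the paper.

### 1.1 Background and motivation

A metapopulation is a network of units, such as cities, whose hidden states evolve together and are measured with error. Particle filters for such partially observed Markov processes (POMPs) suffer from the curse of dimensionality. The block particle filter (BPF) of Rebeschini and van Handel (2015) avoids it by resampling blocks of units separately. Ning and Ionides (2023) combined BPF with iterated filtering (Ionides et al., 2015). Their iterated block particle filter (IBPF) learns a separate parameter at each unit.

The error bounds in those two block filtering papers need a graph of bounded degree and transition densities close to uniform. For IBPF, the parameter perturbations must be close to uniform too. The bias decays with distance from the block boundary, which suggests using large blocks.

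Practice looks different. In the measles model of Ning and Ionides, every city interacts with every other and the epidemics are synchronized. Yet one city per block gave their best results, and Ionides et al. (2024) also found its bias to be small. In their Section 5.2, Ning and Ionides offer an informal explanation: London and Birmingham may be tightly coupled while the uncertainty left by their case reports is nearly independent. This raises the question we answer. *Which quantity determines whether one unit per block is enough?* Rebeschini and van Handel (2015, Section 2.3) raised the related question of whether the algorithm and the model have the same phase transition.

Later guarantees for localized methods retain weak spatial interaction (Rebeschini and van Handel, 2014; Finke and Singh, 2017; Cheng et al., 2026). Ning (2026) reduces the variance of the block likelihood while preserving its bias. Rimella et al. (2025) prove consistency of a factorized likelihood estimator for mean-field epidemic models over a fixed horizon. The preprint arXiv:2612.38861 gives relative entropy estimates for a mean-field approximation of a nonlinear filter. Chen et al. (2024) treat vanishing parameter perturbations without blocking. To our knowledge, no sharp threshold for the block filter has been given.

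Our proofs use several established ideas. Entropy methods for filters appear in Boyen and Koller (1998) and Clark et al. (1999). Rimella et al. (2025) interpret their approximate likelihood as the exact likelihood of an observation-driven model, as we do. Closing an entropy inequality by a change of measure is familiar from propagation of chaos (Ben Arous and Zeitouni, 1999; Jabin and Wang, 2018). Frobenius norms govern static mean-field approximations (Basak and Mukherjee, 2017). The small-gain principle for feedback systems goes back to Zames (1966).

### 1.2 Our contributions

1. **A criterion checked one unit at a time.** Theorem 1 bounds the error of the unmodified block filter using only the coupling matrix and the gains of isolated units. Accurate reports give a small gain whatever the dynamics. Local forgetting gives a finite gain without any informative observations. A network may contain units of both kinds.

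2. **Sharpness.** Above the threshold, the error can grow exponentially in time. Below it, no product forecast can improve the order of the bound in general (Theorem 2).

3. **Finitely many particles.** Theorem 3 bounds the likelihood and filtering errors of BPF uniformly in time and dimension. The densities need not be close to uniform.

4. **Parameter learning.** For $d$ units, one pass of IBPF has mean squared error of order $1/N+\|A\|_F^2/d$ per unit, up to logarithms. A polynomial rate holds after any number of passes (Theorem 4).

Our bounds hold in expectation over the data, and concern the whole network or an average over units. The earlier weak-coupling bounds for BPF hold for every data sequence and every unit.

### 1.3 Organization of the paper

Section 2 defines the model and the gain. Section 3 states the results, Section 4 applies them, and Section 5 discusses their limits. Appendix A lists the existing results we use, and Appendices B–F contain the proofs.

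## 2 Model and analysis setups

We introduce the network in Section 2.1, the metrics in Section 2.2 and the gain in Section 2.3.

### 2.1 POMP model on a network

Unit $v\in\{1,\dots,d\}$ has a Polish state space $\mathbb X^v$, a Polish observation space, and a signal $\varphi^v:\mathbb X^v\to\mathbb R$. Let $W$ be a real $d\times d$ matrix with zero diagonal. The input to unit $v$ is
$$F^v(x)=\sum_uW_{vu}\varphi^u(x^u),$$
and $\mathbb F^v$ is a closed interval containing its range. The model is
$$X_1\sim\bigotimes_v\mu_1^v,\qquad Y_n\sim\prod_vg_n^v(\cdot\mid X_n^v),\qquad X_{n+1}\sim\bigotimes_vp_n^v(\cdot\mid X_n^v,F^v(X_n)).$$
Here $g_n^v$ is a density and $p_n^v$ is a Markov kernel. All these objects are Borel. A state may contain static or slowly moving parameters.

Write $P$ for the law of $(X,Y)_{1:N}$, $P_Y$ for the law of the data, and $\ell$ for the exact log-likelihood. Let $\pi_n$ and $\pi_{n|n-1}$ be the laws of $X_n$ given $Y_{1:n}$ and $Y_{1:n-1}$. For a probability measure $\lambda$ on $\mathbb F^v$, set
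$$p_n^v(\cdot\mid x,\lambda)=\int p_n^v(\cdot\mid x,f)\,\lambda(df).$$

### 2.2 Metrics

We write $\mathrm{KL}$ for relative entropy. The Rényi divergence of order $\alpha>1$ is
$$D_\alpha(\rho\|\nu)=\frac1{\alpha-1}\log\int(d\rho/d\nu)^\alpha\,d\nu .$$
For deterministic and random measures, respectively, put
$$\|\rho-\nu\|=\sup_{|G|\le1}|\rho G-\nu G|,\qquad |||\rho-\nu|||=\sup_{|G|\le1}\big(\mathbf E|\rho G-\nu G|^2\big)^{1/2}.$$
The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$.

**Assumption 1.** For all $v,n,x,f,f'$ and $\alpha>1$,
$$D_\alpha\big(p_n^v(\cdot\mid x,f)\,\|\,p_n^v(\cdot\mid x,f')\big)\le\alpha(f-f')^2/2 .$$

This is a Lipschitz condition with its constant absorbed into $W$, so it does not restrict the coupling strength. By Taylor's formula, it holds when $f$ is the natural parameter of an exponential family whose log-partition function has second derivative at most one. Unit-variance Gaussian shifts are an example. It is preserved when the output passes through any further Markov kernel.

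### 2.3 The gain of a unit

Fix a unit and omit its index. An *isolated experiment* starts at any time $m$, with any law for $X_m$, and runs for finitely many steps. After observing $Y_{m:n}$, the experimenter chooses a distribution $\lambda_n$ of inputs, and $X_{n+1}\sim p_n(\cdot\mid X_n,\lambda_n)$. Every universally measurable rule is allowed.

Let $\nu_n$ be the exact filter in this experiment. Given the observations, draw $X_n'\sim\nu_n$ independently of each other and of $X$.

**Definition.** The unit has *gain at most* $\gamma>0$ if there are Borel functions $\xi_n(x,y)$ with the following two properties. First, for all $n,x$ and real $t$,
$$\int e^{t\xi_n(x,y)}g_n(y\mid x)\,dy\le e^{\gamma^2t^2/2}. \tag{1}$$
Second, the residuals $e_n=\varphi(X_n)+\xi_n(X_n,Y_n)-\varphi(X_n')$ satisfy
$$\mathbf E\exp\Big(\sum_nt_ne_n\Big)\le\exp\Big(\frac{\gamma^2}2\sum_nt_n^2\Big) \tag{2}$$
in every isolated experiment, for every deterministic sequence $(t_n)$.

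With $\xi=0$, this says that the unit's filtering errors form a sub-Gaussian sequence. The term $\xi$ lets us separate out pure measurement noise.

**Proposition 1.**

(a) *Reporting.* Suppose a statistic $\psi_n$ satisfies $\mathbf E[e^{t(\psi_n(Y_n)-\varphi(x))}\mid X_n=x]\le e^{s^2t^2/2}$ for all $n,x,t$. Then the gain is at most $s$, whatever the dynamics.

(b) *Forgetting.* Suppose the transitions have densities in $[\epsilon,1/\epsilon]$ and $\varphi$ has oscillation at most $b$. Then the gain is at most $3b/(2\epsilon^2)$, whatever the measurement density.

**Assumption 2.** Unit $v$ has gain at most $\gamma_v$, and
$$A=W\operatorname{diag}(\gamma_1,\dots,\gamma_d)\qquad\text{satisfies}\qquad\kappa:=\|A\|_{\rm op}<1 .$$

## 3 Main results

We recall the algorithm in Section 3.1 and represent it as an exact filter in Section 3.2. Sections 3.3–3.5 treat its bias, its sampling error and its parameter estimates.

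### 3.1 Algorithm

Let the transition of unit $v$ depend on a parameter $\theta^v$. With one unit per block, IBPF takes the following form.

**Algorithm 1** (Ning and Ionides, 2023). Start from $J$ parameter vectors and perform $M$ passes.

1. Perturb the parameter vectors and draw $X_{1,j}\sim\bigotimes_v\mu_1^v$, independently for $j=1,\dots,J$.
2. For $n=1,\dots,N$:
   - Compute $w_{n,j}^v=g_n^v(Y_n^v\mid X_{n,j}^v)$.
   - Independently for each $v$, resample the pairs $(X_{n,j}^v,\Theta_{n,j}^v)$ multinomially with these weights.
   - If $n<N$, perturb the parameters and advance each particle with the fully coupled simulator.
3. Pass the resampled parameters to the next pass.

Report $\widehat\ell=\sum_{n,v}\log(J^{-1}\sum_jw_{n,j}^v)$ from the last pass.

Let $\widehat\mu_n^v$ and $\widehat\pi_n^v$ be the unweighted and weighted empirical measures before resampling. BPF is the case of one pass with known parameters.

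### 3.2 Preliminary analysis

A *driver* is a sequence of product measures $\widehat\pi_n=\bigotimes_v\widehat\pi_n^v$, where $\widehat\pi_n$ is a Borel function of $Y_{1:n}$. Once its random seed is fixed, BPF is a driver.

Given a driver, let $\lambda_n^v$ be the law of $F^v$ under $\widehat\pi_n$, and put $q_n^v(x,\cdot)=p_n^v(\cdot\mid x,\lambda_n^v)$. Let $\mathsf C_n^v$ be the Bayes update by $g_n^v(Y_n^v\mid\cdot)$, taken to be the identity when undefined. The *shadow filter* of the driver is
$$\widetilde\mu_1^v=\mu_1^v,\qquad\widetilde\pi_n^v=\mathsf C_n^v\widetilde\mu_n^v,\qquad\widetilde\mu_{n+1}^v=\widetilde\pi_n^vq_n^v .$$
Omitting $v$ denotes the product over units. The shadow's forecasts and log-likelihood are
$$\widetilde c_n^v(y)=\widetilde\mu_n^v\big(g_n^v(y\mid\cdot)\big),\qquad\widetilde\ell=\sum_{n,v}\log\widetilde c_n^v(Y_n^v).$$

Let $Q$ be the law obtained from $P$ by replacing each transition by $\bigotimes_vq_n^v(X_n^v,\cdot)$. Under $Q$, units interact only through past observations. By induction on $n$, the exact filter of $Q$ is $\widetilde\pi_n$ and its exact log-likelihood is $\widetilde\ell$.

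The *block filter* is the shadow that drives itself, meaning $\widehat\pi_n=\widetilde\pi_n$. Since $W_{vv}=0$, it is the usual recursion of prediction, projection onto the product of marginals, and correction.

### 3.3 The threshold

**Theorem 1.** *Under Assumptions 1 and 2, the block filter has the following properties.*

(a) *For data generated by $P$ and every $N$,*
$$\mathbf E[\ell-\widetilde\ell]+\mathbf E\,\mathrm{KL}(\pi_N\|\widetilde\pi_N)\le\frac{2N\|A\|_F^2}{(1-\kappa)^2}.$$
*Both terms on the left are nonnegative.*

(b) *For every law $R_Y$ of the data,*
$$\sqrt{\mathrm{KL}(R_Y\|Q_Y)}\le\frac{(1+\kappa)\sqrt{\mathrm{KL}(R_Y\|P_Y)}+\sqrt{2N}\,\|A\|_F}{1-\kappa}.$$

(c) *Suppose also that each unit's transitions have densities at least $\epsilon$ with respect to a probability measure. Then, for data generated by $P$ and a constant $C$ depending only on $\kappa$,*
$$\sup_n\mathbf E\,\mathrm{KL}(\pi_n\|\widetilde\pi_n)\le C\|A\|_F^2/\epsilon .$$

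These bounds are totals over the network. If the entries of $A$ are $O(1/d)$, they do not grow with $d$. Part (b) shows that blocking amplifies model misspecification by at most a constant factor.

Part (a) allows static parameters in the state. Their marginal block posteriors therefore approach the exact Bayesian ones, on average over units, when $N\|A\|_F^2/d\to0$ with $\kappa$ fixed.

**Theorem 2.** *There are linear Gaussian models that satisfy Assumption 1, have all gains at most one (so that $A=W$), and have the following properties.*

(a) *For each $\kappa>1$ there are $c>0$ and $\varrho>1$ such that, for every $d\ge2$, some such model has $\|A\|_{\rm op}=\kappa$, $\|A\|_F^2\le2\kappa^2$, and*
$$\mathbf E[\ell-\widetilde\ell]\ge c\varrho^{2N}-\tfrac12\qquad\text{for all }N.$$

(b) *Let $A$ be any matrix with nonnegative entries, zero diagonal and $\|A\|_{\rm op}\le1$. In some such model with this $A$, every log-likelihood $\ell'$ built from one-step forecasts that factorize over units satisfies*
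$$\mathbf E[\ell-\ell']\ge\lfloor N/2\rfloor\,\|A\|_F^2/256 .$$

### 3.4 Finitely many particles

**Assumption 3.** There is $\epsilon\in(0,1/2]$ such that the following hold for all $v,n$.

1. The transitions and measurements have densities in $[\epsilon,1/\epsilon]$ with respect to reference probability measures.
2. The interval $\mathbb F^v$ is bounded, the transition density is continuously differentiable in $f$, and $\operatorname{length}(\mathbb F^v)\sup|\partial_fp_n^v|\le1/\epsilon$.
3. The oscillation of $\varphi^v$ is at most $\gamma_v/\epsilon$.

The constant $\epsilon$ may be arbitrarily small.

**Theorem 3.** *Under Assumptions 1–3, there are a universal $c$ and a constant $C$ depending only on $\kappa$ such that the following holds. Put*
$$\mathcal E=\|A\|_F^2+\epsilon^{-c}d/J .$$
*For data generated by $P$, BPF with one unit per block satisfies*
$$\mathbf E|\ell-\widehat\ell|\le CN\mathcal E+2,\qquad\sup_n\frac1d\sum_v|||\widehat\pi_n^v-\pi_n^v|||^2\le\frac{C\mathcal E}{\epsilon d}.$$
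*The expectations are over the data and the particles.*

### 3.5 Parameter learning

Let $\theta^v\in[0,1]^{d_\theta}$, and let the data come from the coupled model $P_{\theta_*}$ with a fixed $\theta_*$. We run Algorithm 1 on the $k=h^{-d_\theta}$ cell centers of a grid of mesh $h$. The truth need not lie on the grid. The initial swarm is independent of the data.

In the last pass, each unit's parameter is perturbed independently by a Markov matrix. All its entries are at least $\sigma/k$, and its diagonal entries are at least $1-2\sigma$, where $\sigma\le1/4$. A lazy random walk with occasional uniform redraws is an example. Earlier passes may use any cooling schedule.

**Assumption 4.** Assumptions 1 and 3 hold uniformly in $\theta$. Assumption 2 holds for the extended units $(X^v,\Theta^v)$ of the last pass. There is also $c_0>0$ with the following properties.

1. $\mathrm{KL}\big(p_n^v(\cdot\mid x,f;\theta)\,\|\,p_n^v(\cdot\mid x,f;\theta')\big)\le|\theta-\theta'|^2/c_0$.
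2. For every $v,m,T,\theta_\circ$ and $z>0$, there is a test of $\theta=\theta_\circ$ against $|\theta-\theta_\circ|\ge z$, based on $f_{m:m+T-1}$ and $Y^v_{m+1:m+T}$. Its error probabilities are at most $c_0^{-1}e^{-c_0Tz^2}$ whenever unit $v$ is run from any state with a constant parameter and nonanticipating inputs $f_n\in\mathbb F^v$.

Nonanticipating means adapted to a filtration with respect to which the unit has its prescribed transition and measurement laws. Condition 2 is a standard type of testing condition (Ghosal and van der Vaart, 2007), imposed here on a single unit with known inputs. Under Proposition 1(a), the extended units have the same gain bounds for every perturbation kernel.

Let $\overline\theta^v=N^{-1}\sum_n\int\theta\,d\widehat\pi_n^v$ be the swarm mean averaged over the last pass.

**Theorem 4.** *Suppose Assumption 4 holds and $J\ge(k/\sigma)^{c_1}$, where $c_1$ is a sufficiently large universal constant. Put*
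$$\delta=\frac{\|A\|_F^2}d+h^2+\sigma+\frac{\log(k/\sigma)+\mathbf 1_{\{M>1\}}\,k\log(J+1)}N .$$
*If $\delta\le1/2$, then for every $M\ge1$,*
$$\frac{\mathbf E|\widehat\ell-\ell(\theta_*)|}{Nd}\le C\delta,\qquad\frac1d\sum_v\mathbf E|\overline\theta^v-\theta_*^v|^2\le C\delta\log^2(1/\delta).$$
*Here $\ell$ is the exact log-likelihood of the coupled model, and $C$ depends only on $\kappa,\epsilon,c_0,d_\theta$.*

Take $\sigma=1/N$ and let $J$ be a suitable power of $N$, independent of $d$.

- For $M=1$, the mesh $h\asymp N^{-1/2}$ gives $\delta=\|A\|_F^2/d+O(N^{-1}\log N)$.
- For all $M$, the mesh $h\asymp N^{-1/(d_\theta+2)}$ gives $\delta=\|A\|_F^2/d+O(N^{-2/(d_\theta+2)}\log N)$.

## 4 Applications

Section 4.1 applies Theorem 1 to epidemics. Section 4.2 verifies all four assumptions in a strongly coupled model.

### 4.1 A gravity model for epidemics

Let city $v$ have population $n_v$ and infectious fraction $\varphi^v=I^v/n_v$. Suppose its force of infection during step $n$ is
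$$\beta_n^v\,\Gamma_n^v\Big(\iota+\varphi^v+\sum_{u\ne v}c_{vu}\varphi^u\Big),$$
where $\iota>0$ and $c_{vu}\ge0$. The variables $\log\Gamma_n^v$ are independent Gaussians with variance $\tau^2$. Given this force, the compartments are updated by any local rule, such as a chain-binomial SEIR step.

With $W_{vu}=c_{vu}/(\tau\iota)$, the mean of the log force is $\tau$-Lipschitz in the input. Hence Assumption 1 holds. For reports $Y^v\sim\mathrm{Binomial}(I^v,\rho_v)$, Hoeffding's lemma and Proposition 1(a) give
$$A_{vu}=\frac{c_{vu}}{2\tau\iota\rho_u\sqrt{n_u}} .$$
Theorem 1(a,b) applies whenever this matrix has operator norm below one. Seasonality, fade-outs, unknown transmission rates and all-to-all travel are allowed.

This makes the London–Birmingham explanation quantitative. The influence of city $u$ on city $v$ is weighted by the reporting noise at $u$ divided by the process noise at $v$.

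### 4.2 A network at arbitrary coupling strength

On any $\Delta$-regular graph, let $X_n^v\in\{-1,1\}$ and
$$P(X_{n+1}^v=x\mid X_n)\propto\exp\Big\{x\Big(\theta^v+\frac\beta\Delta\sum_{u\sim v}X_n^u\Big)\Big\},\qquad\theta^v\in[0,1].$$
Each state is reported with its sign flipped with probability $\omega\in(0,1/2)$. Assumption 1 holds because $(\log\cosh)''\le1$.

The Kearns–Saul inequality states that a centered Bernoulli($\omega$) variable has sub-Gaussian variance proxy $(1-2\omega)/(2\log\frac{1-\omega}\omega)$ (Berend and Kontorovich, 2013). Applying Proposition 1(a) to $\psi(y)=y/(1-2\omega)$ gives
$$\kappa^2=\frac{2\beta^2}{(1-2\omega)\log\frac{1-\omega}\omega},\qquad\frac{\|A\|_F^2}d=\frac{\kappa^2}\Delta .$$
Thus, for every $\beta>0$, a fixed sufficiently small $\omega$ gives $\kappa<1$ on all these graphs. Assumption 3 holds with $\mathbb F^v=[-\beta,\beta]$ and $\epsilon=\epsilon(\beta,\omega)$.

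The bound on $(\log\cosh)''$ also gives condition 1 of Assumption 4. For condition 2, use the statistic
$$\frac1T\sum_n\{\psi(Y_{n+1})-\tanh(\theta_\circ+f_n)\}.$$
Its predictable part vanishes at $\theta_\circ$. Elsewhere it has magnitude at least $|\theta-\theta_\circ|/\cosh^2(1+\beta)$. Azuma's inequality gives the required tests.

One pass of IBPF therefore learns the $d$ parameters with mean squared error $O(1/N+1/\Delta)$, up to logarithms. This includes the complete graph with $\theta=0$ and $\beta>1$, where the mean-field dynamics have two stable phases.

## 5 Discussion and extensions

The threshold for block filtering involves the uncertainty that remains after observation. The algorithm can therefore succeed well beyond the phase transition of the hidden process.

The constant $1$ is sharp over our class of models. A particular model may behave well for $\kappa>1$, and Theorem 2(a) says nothing about other algorithms. We leave $\kappa=1$ open.

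Theorem 4 is a statistical guarantee. It does not assert convergence to the exact maximum likelihood estimate as $M\to\infty$. The extra term for $M>1$ bounds the information that the swarm carries about the reused data, and we do not know whether it is necessary.

The measles model of Ning and Ionides couples cities continuously between observations and reports removals with overdispersion. Section 4.1 is a discrete-time analogue. We have not verified our assumptions for their model.

## Appendix A. Existing results

**(A1) Relative entropy.** We use the chain rule, joint convexity, data processing, Pinsker's inequality $\|\rho-\nu\|^2\le2\mathrm{KL}(\rho\|\nu)$, and the variational inequality
$$\rho G\le\mathrm{KL}(\rho\|\nu)+\log\nu e^G .$$
If $\nu$ is a product, then $\sum_v\mathrm{KL}(\rho^v\|\nu^v)\le\mathrm{KL}(\rho\|\nu)$. Also $\int|\log(d\rho/d\nu)|\,d\rho\le\mathrm{KL}(\rho\|\nu)+2$.

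**(A2) Rényi divergence** (van Erven and Harremoës, 2014). For $\alpha>1$, $D_\alpha$ dominates $\mathrm{KL}$, adds over products, satisfies data processing, and is convex in its second argument. Moreover $D_2\le\chi^2$. Applying (A1) to $G=(\alpha-1)\log(dp/dq)$ gives
$$\mathrm{KL}(r\|q)\le\frac\alpha{\alpha-1}\mathrm{KL}(r\|p)+D_\alpha(p\|q). \tag{3}$$

**(A3) Comparison of expectations.** The quantity $\int(\sqrt{d\rho}-\sqrt{d\nu})^2$ is at most either relative entropy. Hence, for $0\le G\le1$,
$$\rho G\le2\nu G+2\min\{\mathrm{KL}(\rho\|\nu),\mathrm{KL}(\nu\|\rho)\}. \tag{4}$$

**(A4) Hoeffding–Azuma.** Suppose martingale differences lie in predictable intervals of deterministic lengths $b_n$. Their sum $S$ satisfies $\mathbf Ee^{tS}\le\exp(t^2\sum_nb_n^2/8)$.

**(A5) Dynamic programming** (Bertsekas and Shreve, 1978, Chapters 7–8). Consider a finite-horizon Borel decision problem with a bounded Borel terminal reward. The Bellman recursion defines universally measurable functions. They equal the optimal expected rewards over universally measurable policies.

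**(A6) Filter stability** (Del Moral and Guionnet, 2001; Rebeschini and van Handel, 2015, Lemma 4.2). Suppose the kernels $q_n$ and the likelihoods have densities in $[\epsilon,1/\epsilon]$. A composition of $i$ maps $\Phi_n\mu=(\mathsf C_n\mu)q_n$ is Lipschitz in $\|\cdot\|$ with constant $2\epsilon^{-4}(1-\epsilon^2)^i$. For fixed data, $\mathsf C_n$ is Lipschitz in $|||\cdot|||$ with constant $2\epsilon^{-2}$.

## Appendix B. Preparation

**Proof of Proposition 1.** (a) Take $\xi_n=\psi_n(y)-\varphi(x)$, so that $e_n=\psi_n(Y_n)-\varphi(X_n')$. Given the past of $(Y,X')$, the pair $(X_n',Y_n)$ has the same law as $(X_n,Y_n)$. The conditional expectation of $e^{t_ne_n}$ is therefore at most $e^{s^2t_n^2/2}$. Iterating gives (2).

(b) Take $\xi=0$, and let the experiment run from $m$ to $L$. Given all observations, $X$ is a backward Markov chain with kernels
$$B_n(x',dx)\propto p_n(x'\mid x,\lambda_n)\,\nu_n(dx),\qquad B_n(x',\cdot)\ge\epsilon^2\nu_n .$$
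Define $G_m=t_m(\varphi-\nu_m\varphi)$ and $G_n=t_n(\varphi-\nu_n\varphi)+B_{n-1}G_{n-1}$. The oscillation of $G_n$ is at most
$$b_n=b\sum_{i\le n}(1-\epsilon^2)^{n-i}|t_i|.$$
Young's inequality gives $\sum_nb_n^2\le b^2|t|^2/\epsilon^4$. By telescoping, $\sum_nt_ne_n=S_1+S_2+S_3$, where
$$S_1=G_L(X_L)-\nu_LG_L+\sum_{n<L}\{G_n(X_n)-B_nG_n(X_{n+1})\},$$
$$S_2=\nu_LG_L,\qquad S_3=\sum_nt_n\{\nu_n\varphi-\varphi(X_n')\}.$$

Given $Y$, the sum $S_1$ is a backward martingale with increment ranges $b_n$. Given $Y$, the terms of $S_3$ are independent and centered, with ranges $b|t_n|$. Finally, $\nu_mG_m=0$ and
$$\nu_nG_n=\mathbf E[G_{n-1}(X_{n-1})\mid Y_{m:n}].$$
So $\nu_nG_n$ is a martingale in the observations, with increment ranges $b_{n-1}$. Hölder's inequality and (A4) yield
$$\mathbf Ee^{S_1+S_2+S_3}\le\prod_{i=1}^3(\mathbf Ee^{3S_i})^{1/3}\le\exp\big(9b^2|t|^2/(8\epsilon^4)\big).\qquad\blacksquare$$

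Now fix a driver. Given $Y$, adjoin independent draws $X_n'\sim\widetilde\pi_n$, independent of $X$, and define the residuals $e_n^v$ as in Section 2.3. Adjoining these draws to two laws does not change their relative entropy.

**Lemma 1.** *Under $Q$, for every deterministic array $(t_n^v)$,*
$$\mathbf E_Q\exp\Big(\sum_{n,v}t_n^ve_n^v\Big)\le\exp\Big(\frac12\sum_{n,v}\gamma_v^2(t_n^v)^2\Big).$$

**Proof.** Put $\mathsf h_n^v=(Y_{1:n}^v,\lambda_{1:n-1}^v)$. Given $Y_{1:N}$, the input distributions are fixed and the units are independent. The conditional expectation of the exponential is thus $\prod_v\Psi^v(\mathsf h_N^v)$. Here $\Psi^v$ is the Borel function giving the corresponding conditional expectation in an isolated experiment.

Given $Y_{1:n}$, the variables $Y_{n+1}^v$ are independent. Their laws $c^v(\cdot\mid\mathsf h_n^v,\lambda_n^v)$ are also those of an isolated experiment.

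For $L<\infty$, set $U_N^v=\Psi^v\wedge L$ and
$$U_n^v(\mathsf h)=\sup_\lambda\int U_{n+1}^v(\mathsf h,\lambda,y)\,c^v(dy\mid\mathsf h,\lambda).$$
By (A5) and (2), $\mathbf EU_1^v(Y_1^v)\le\exp(\gamma_v^2|t^v|^2/2)$. Conditional independence makes $\prod_vU_n^v(\mathsf h_n^v)$ a $Q$-supermartingale. The $Y_1^v$ are independent, so its initial mean is at most the claimed bound. Let $L\to\infty$. ∎

The next lemma uses Gaussian linearization, as in Hsu et al. (2012).

**Lemma 2.** *Suppose $\mathbf E_\nu e^{\langle t,Z\rangle}\le e^{|t|^2/2}$ for all $t$. For every matrix $B$ and law $\rho$,*
$$(\mathbf E_\rho|BZ|^2)^{1/2}\le\|B\|_F+\|B\|_{\rm op}\sqrt{2\mathrm{KL}(\rho\|\nu)} .$$

**Proof.** Assume $B\ne0$. Take $w\in(0,1)$, $u=w/\|B\|_{\rm op}^2$, and an independent standard Gaussian vector $\zeta$. Then
$$\mathbf E_\nu e^{u|BZ|^2/2}=\mathbf E\,e^{\sqrt u\langle B^\top\zeta,Z\rangle}\le\det(I-uBB^\top)^{-1/2}\le\exp\frac{u\|B\|_F^2}{2(1-w)} .$$
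By (A1),
$$\mathbf E_\rho|BZ|^2\le\frac{2\|B\|_{\rm op}^2\mathrm{KL}(\rho\|\nu)}w+\frac{\|B\|_F^2}{1-w}.$$
Minimize over $w$. ∎

## Appendix C. Proofs for bounding bias

Fix a driver and a law $R$ of $(X,Y)_{1:N}$. Define the input errors
$$a_n=\int|F(X_n)-F(x)|^2\,\widehat\pi_n(dx),\qquad\widetilde a_n=\int|F(X_n)-F(x)|^2\,\widetilde\pi_n(dx).$$
Put $\eta_n=|\sqrt{a_n}-\sqrt{\widetilde a_n}|$, with $\eta_n=0$ for the block filter. Write
$$H=\mathrm{KL}(R\|P),\quad K=\mathrm{KL}(R\|Q),\quad a=\mathbf E_R\sum_{n<N}a_n,\quad\eta^2=\mathbf E_R\sum_{n<N}\eta_n^2 .$$

**Proposition 2.** *Under Assumptions 1 and 2,*
$$\sqrt{2K}\le\sqrt{2H}+\sqrt a\le\frac{(1+\kappa)\sqrt{2H}+2\sqrt N\|A\|_F+\eta}{1-\kappa}. \tag{5}$$
*The same holds from any starting time and any product initial law.*

**Proof.** We may assume that $H$ and $\eta$ are finite.

**Step 1. Input errors control entropy.** Let $p_n$ and $q_n$ denote the conditional laws of $X_{n+1}$ given $(X,Y)_{1:n}$ under $P$ and $Q$. Assumption 1 and (A2) give
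$$D_\alpha(p_n\|q_n)\le\frac\alpha2\sum_v\int(F^v(X_n)-f)^2\,\lambda_n^v(df)=\frac{\alpha a_n}2. \tag{6}$$
The initial and measurement laws of $P$ and $Q$ agree. Expand $K$ by the chain rule and apply (3) to each transition term. This gives
$$K\le\frac\alpha{\alpha-1}H+\frac{\alpha a}2 .$$
Minimizing over $\alpha$ proves the first inequality in (5).

**Step 2. Entropy controls input errors.** We have $F(X_n)-F(X_n')=We_n-W\xi_n$. Let $B$ be block diagonal with $N-1$ copies of $A$. By Lemma 1, we may apply Lemma 2 with $\nu=Q$ and $Z=(e_n^v/\gamma_v)_{n<N,v}$. Hence
$$\Big(\mathbf E_R\sum_{n<N}|We_n|^2\Big)^{1/2}\le\sqrt N\|A\|_F+\kappa\sqrt{2K_{N-1}},$$
where $K_{N-1}\le K$ is the relative entropy up to time $N-1$.

Under $P$, the variables $\xi_n^v$ are independent given $X$ and satisfy (1). Lemma 2 with $\nu=P$ gives the same bound for $W\xi_n$, with $H$ in place of $K_{N-1}$. By Minkowski's inequality,
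$$\sqrt a\le\eta+2\sqrt N\|A\|_F+\kappa\sqrt{2K_{N-1}}+\kappa\sqrt{2H}. \tag{7}$$

**Step 3. Closing the loop.** Since $P$ and $Q$ agree at time one, $K_1$ is finite. Step 1 and (7), applied to successive horizons, show that $a$ and $K$ are finite. Put $S=\sqrt{2H}+\sqrt a$. Then
$$S\le(1+\kappa)\sqrt{2H}+2\sqrt N\|A\|_F+\eta+\kappa S,$$
which proves (5). The last assertion holds because the definition of gain allows any starting time and initial law. ∎

**Lemma 3.** *Suppose Assumptions 1 and 2 hold, the transition densities are bounded below as in Theorem 1(c), and the data come from $P$. Let the driver depend on an independent seed. Suppose $\|A\|_F^2\le\mathcal E$ and $\mathbf E\eta_n^2\le\mathcal E$ for all $n$. Then*
$$\sup_n\mathbf E\,\mathrm{KL}(\pi_n\|\widetilde\pi_n)\le C\mathcal E/\epsilon,$$
*with $C$ depending only on $\kappa$.*

**Proof.** Put $H_n=\mathbf E\,\mathrm{KL}(\pi_{n|n-1}\|\widetilde\mu_n)$. The chain rule gives $\mathbf E\,\mathrm{KL}(\pi_n\|\widetilde\pi_n)\le H_n$. We first prove
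$$H_{n+1}\le(1-\epsilon/2)H_n+\mathbf Ea_n. \tag{8}$$

Set $t=\epsilon/2$. Write the unit transition densities under $P$ and $Q$ as $t+(1-t)p'$ and $t+(1-t)q'$. Each network transition then consists of its primed version followed by a common channel $\mathsf E$. This channel independently replaces each coordinate, with probability $t$, by a draw from its reference measure.

Let $S$ be the random set of retained coordinates. For any $\rho$ and any product measure $\nu$, convexity and the chain rule give
$$\mathrm{KL}(\rho\mathsf E\|\nu\mathsf E)\le\mathbf E_S\,\mathrm{KL}(\rho^S\|\nu^S)\le\mathbf E_S\sum_{v\in S}\mathbf E_\rho\mathrm{KL}\big(\rho(dx^v\mid x^{1:v-1})\|\nu^v\big)=(1-t)\mathrm{KL}(\rho\|\nu).$$
For unit densities $p,q\ge2t$, we also have
$$(1-t)\mathrm{KL}(p'\|q')=\int\!\!\int_{q(x)}^{p(x)}\frac{p(x)-u}{u-t}\,du\,dx\le2\,\mathrm{KL}(p\|q).$$
The primed $Q$-transition maps $\widetilde\pi_n$ to a product measure. These two inequalities and the chain rule therefore yield
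$$H_{n+1}\le(1-t)\mathbf E\,\mathrm{KL}(\pi_n\|\widetilde\pi_n)+2\mathbf E\,\mathrm{KL}(p_n\|q_n).$$
Letting $\alpha\downarrow1$ in (6) proves (8).

Next, condition on the seed and $Y_{1:m-1}$. Apply Proposition 2 on times $m,\dots,m+T$, with initial law $\widetilde\mu_m$ and with $R$ the true conditional law. In this application, $H=\mathrm{KL}(\pi_{m|m-1}\|\widetilde\mu_m)$. Squaring and averaging gives, for $T\ge1$,
$$H_{m+T}+\sum_{n=m}^{m+T-1}\mathbf Ea_n\le C(H_m+T\mathcal E). \tag{9}$$
Summing (8) and using (9) shows that some $i\in[m,m+T)$ satisfies
$$H_i\le C\Big(\frac{H_m}{\epsilon T}+\frac{\mathcal E}\epsilon\Big).$$
Apply (9) again from $i$, and choose $T=\lceil C'/\epsilon\rceil$ with $C'$ large. Then $H_{m+T}\le H_m/2+C\mathcal E/\epsilon$. Since $H_1=0$, the result holds at times $1+jT$. Inequality (9) covers the times in between. ∎

**Proof of Theorem 1.** Here $\eta=0$. For (a), take $R=P$ in (5). The left side of (a) is the relative entropy of the marginals on $(Y_{1:N},X_N)$, and so is at most $K$. For (b), take $R(dx,dy)=R_Y(dy)P(dx\mid y)$, for which $H=\mathrm{KL}(R_Y\|P_Y)$. Part (c) is Lemma 3. ∎

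## Appendix D. Proofs for bounding variance

In this appendix, Assumptions 1–3 hold and the driver is BPF. We allow the initial particles to be independent with different laws, provided their average marginal law at unit $v$ is $\mu_1^v$.

**Lemma 4.** *For every fixed data sequence and all $n,v$,*
$$\max\big\{|||\widehat\mu_n^v-\widetilde\mu_n^v|||,\ |||\widehat\pi_n^v-\widetilde\pi_n^v|||\big\}\le\varepsilon_J:=18\,\epsilon^{-11}/\sqrt J .$$

**Proof.** Omit $v$. Put $\Phi_n\mu=(\mathsf C_n\mu)q_n$ and $\mu_{n+1}=\Phi_n\widehat\mu_n$. Given the algorithm's history just before the resampling at time $n$, the unit's next $J$ particles are independent with law $\mu_{n+1}$.

The kernel $q_n$ depends on the particles, so we bound the sampling error uniformly over inputs. Let
$$Z(x',f)=(\widehat\mu_n-\mu_n)\big(g_n(Y_n\mid\cdot)\,p_n(x'\mid\cdot,f)\big).$$
For any fixed $f_0\in\mathbb F$,
$$\sup_f|Z(x',f)|\le|Z(x',f_0)|+\int_{\mathbb F}|\partial_fZ(x',f)|\,df .$$
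By Assumption 3 and Minkowski's inequality, the right side has $L^2$ norm at most $2\epsilon^{-2}/\sqrt J$. Normalization gives
$$\|\Phi_n\widehat\mu_n-\Phi_n\mu_n\|\le\frac2\epsilon\int\sup_f|Z(x',f)|\,dx',$$
and this has $L^2$ norm at most $4\epsilon^{-3}/\sqrt J$.

The shadow uses the same maps $\Phi_n$. Telescope and apply (A6) for each realization:
$$\|\mu_{n+1}-\widetilde\mu_{n+1}\|\le2\epsilon^{-4}\sum_{i\le n}(1-\epsilon^2)^{n-i}\|\Phi_i\widehat\mu_i-\Phi_i\mu_i\| .$$
The $L^2$ norm of the right side is at most $8\epsilon^{-9}/\sqrt J$. Add $|||\widehat\mu_n-\mu_n|||\le J^{-1/2}$ and apply the Bayes update bound in (A6). ∎

**Lemma 5.** *For a large enough universal $c$ in the definition of $\mathcal E$, we have $\mathbf E\eta_n^2\le\mathcal E$ for every data sequence. Let $(X,Y)\sim R$ be independent of the seed, with $H<\infty$ and data density $r$. Then*
$$\mathbf E(K+a)\le C(H+N\mathcal E),\qquad\mathbf E|\log r(Y)-\widehat\ell|\le C(H+N\mathcal E)+2,$$
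*where $C$ depends only on $\kappa$.*

**Proof.** Let $\widehat m_u,\widehat V_u$ be the mean and variance of $\varphi^u$ under $\widehat\pi_n^u$. Define $\widetilde m_u,\widetilde V_u$ likewise. Because $\widehat\pi_n$ is a product,
$$a_n=|W(\varphi(X_n)-\widehat m)|^2+\sum_u|W_{\cdot u}|^2\,\widehat V_u ,$$
and the same formula holds for $\widetilde a_n$. The triangle inequality gives
$$\eta_n^2\le|W(\widehat m-\widetilde m)|^2+\sum_u|W_{\cdot u}|^2\,|\widehat V_u-\widetilde V_u| .$$
Use Lemma 4, the oscillation bound, $\kappa<1$ and $\|A\|_F^2\le d$. This gives
$$\mathbf E\eta_n^2\le\epsilon^{-2}d\,\varepsilon_J^2+3\epsilon^{-2}\varepsilon_J\|A\|_F^2\le\|A\|_F^2+4\epsilon^{-4}d\,\varepsilon_J^2\le\mathcal E .$$
Squaring (5) and averaging over the seed proves the bound on $K+a$.

For a fixed seed, the forecasts $\widehat c_n(y)=\prod_v\widehat\mu_n^v(g_n^v(y^v\mid\cdot))$ are probability densities determined by $Y_{1:n-1}$. Thus $e^{\widehat\ell}$ is a probability density for the data. Let $r_n$ be the one-step forecast under $R$. By (3),
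$$\mathrm{KL}(r_n\|\widehat c_n)\le2\mathrm{KL}(r_n\|\widetilde c_n)+\sum_v\chi^2(\widetilde c_n^v\|\widehat c_n^v).$$
The expected first terms sum over $n$ to at most $2\mathbf EK$. Each $\chi^2$ term has expectation at most $\epsilon^{-3}\varepsilon_J^2$. Sum over $n$ and use the last inequality in (A1). ∎

**Proof of Theorem 3.** Lemma 5 with $R=P$ gives the likelihood bound. Lemmas 3 and 5, with (A1), give
$$\sum_v\mathbf E\|\pi_n^v-\widetilde\pi_n^v\|^2\le C\mathcal E/\epsilon .$$
Adding the error in Lemma 4 gives the filtering bound. ∎

## Appendix E. Proof of Theorem 4

**Step 1. The last pass.** The extended units satisfy Assumption 1, since the perturbation does not depend on the input. With the uniform reference measure on the grid, they satisfy Assumption 3 with $\epsilon\sigma/k$ in place of $\epsilon$. For large $c_1$, the condition on $J$ gives
$$\mathcal E\le\|A\|_F^2+C\sigma d,\qquad\varepsilon_J\le C\sigma .$$

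Let $\Sigma$ record, for each unit and grid point, the number of particles there at the start of the last pass. If $M>1$, its mutual information with $(X,Y)$ is at most its entropy, hence at most $dk\log(J+1)$. Multinomial resampling is independent across units. So, given $\Sigma$, the ordering of each unit's particles is uniform and independent of $(X,Y)$. We generate these orderings by independent permutations and include them in the seed. If $M=1$, we condition on the initial swarm, and the mutual information is zero.

Given $\Sigma$, the last pass is a BPF as in Appendix D. Its model $P^\Sigma$ is the extended model whose initial parameter laws are the perturbed empirical laws recorded by $\Sigma$.

Let $\theta_\circ$ be a grid vector nearest to $\theta_*$. Let $R$ be the true law of $(X,Y)$ given $\Sigma$, extended by $\Theta_n\equiv\theta_\circ$. The logarithm of $dR/dP^\Sigma$ has three terms. They come from conditioning on $\Sigma$, from replacing $\theta_*$ by $\theta_\circ$, and from keeping the parameter path constant. Consequently $H=\mathrm{KL}(R\|P^\Sigma)$ satisfies
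$$\mathbf EH\le\mathbf 1_{\{M>1\}}dk\log(J+1)+CNdh^2+d\log(k/\sigma)-Nd\log(1-2\sigma)\le CNd\delta .$$
Lemma 5 now gives
$$\mathbf E(H+K+a)\le CNd\delta,\qquad\mathbf E|\log r(Y\mid\Sigma)-\widehat\ell|\le CNd\delta . \tag{10}$$
By (A1), $\mathbf E|\log r(Y\mid\Sigma)-\ell(\theta_*)|$ is at most the mutual information plus two. Since $Nd\delta\ge1$, the likelihood assertion follows.

**Step 2. Costs for individual units.** Fix $\Sigma$ and the seed. Let $\overline f_n^v$ and $V_n^v$ be the mean and variance of $\lambda_n^v$, so that
$$a_n=|F(X_n)-\overline f_n|^2+\sum_vV_n^v .$$
We define two further costs.

- Let $b_n^v$ be the relative entropy of the $R$-law of $(X_{n+1}^v,Y_{n+1}^v)$ given $(X,Y)_{1:n}$, with respect to one step of unit $v$ from $X_n^v$ with input $\overline f_n^v$ and parameter $\theta_\circ^v$.
- Let $u_n^v$ be the relative entropy of the $R$-law of $Y_{n+1}^v$ given $Y_{1:n}$, with respect to $\widetilde c_{n+1}^v$.

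By (A1), $\mathbf E_R\sum_{n,v}u_n^v\le K$. Also $\mathrm{KL}(R_{X,Y}\|P_{\theta_\circ})\le H$. Hence (A1) and (3) with $\alpha=2$ give $\mathbf E_R\sum_{n,v}b_n^v\le2H+a$. With $L_n^v=b_n^v+u_n^v+V_n^v$, inequality (10) yields
$$\mathbf E\sum_{n<N}\sum_vL_n^v\le CNd\delta. \tag{11}$$

**Step 3. Testing on a window.** Fix $v$, $z$ and a window with $m+T\le N$. In this step, laws are restricted to times up to $m+T$, and sums run over $m\le n<m+T$. Let $\chi$ be the test from Assumption 4, evaluated at the inputs $\overline f_n^v$, where $\chi=1$ rejects $\theta_\circ^v$. Put
$$\vartheta=c_0^{-1}e^{-c_0Tz^2},\qquad\Lambda=\mathbf E_R\sum_nL_n^v .$$

Modify $R$ on the window so that unit $v$ follows its own dynamics with parameter $\theta_\circ^v$ and inputs $\overline f_n^v$. Keep the conditional law of the other units given the past and the new value of unit $v$. The relative entropy of $R$ with respect to this law is $\mathbf E_R\sum_nb_n^v$. Under the modified law, the test rejects with probability at most $\vartheta$. By (4),
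$$R(\chi=1)\le2\vartheta+2\Lambda. \tag{12}$$

Next modify $R_Y$ in the same way, giving $Y_{n+1}^v$ the conditional law $\widetilde c_{n+1}^v$ on the window. Call the result $R'$. Then $\mathrm{KL}(R_Y\|R')\le\Lambda$.

We can realize $R'$ with a hidden chain for the extended unit $v$. Start it from $\widetilde\pi_m^v$, move it by $q_n^v$, and let it generate $Y^v_{m+1:m+T}$. The other units react only to observations. Therefore the conditional law of its final state, given all observations, is $\widetilde\pi_{m+T}^v$. Let $\Theta_n$ be the parameter of this chain, and define
$$G=(1-\chi)\,\widetilde\pi_{m+T}^v(|\theta-\theta_\circ^v|\ge z),\qquad B=\{\chi=0,\ |\Theta_{m+T}-\theta_\circ^v|\ge z\}.$$
Then $\mathbf E_{R'}G=R'(B)$.

Put $S=\sum_nV_n^v$. Obtain $R''$ from this realization of $R'$ by moving the hidden chain with input $\overline f_n^v$, in place of $\lambda_n^v$, whenever $\sum_{i=m}^nV_i^v\le1$. Convexity and Assumption 1 give
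$$\mathrm{KL}(R'\|R'')\le\tfrac12\mathbf E_{R'}(S\wedge1).$$
Couple $R''$ with the process that always uses $\overline f_n^v$ and freezes the parameter at $\Theta_m$. They agree unless $S>1$ or the parameter moves. Assumption 4 therefore gives
$$R''(B)\le R''(S>1)+2T\sigma+\vartheta .$$

Four applications of (4) give
$$\mathbf E_RG\le2R'(B)+2\Lambda,\qquad R'(B)\le2R''(B)+\mathbf E_{R'}(S\wedge1),$$
$$R''(S>1)\le3\mathbf E_{R'}(S\wedge1),\qquad\mathbf E_{R'}(S\wedge1)\le4\Lambda .$$
Together with (12), these imply
$$\mathbf E_R\,\widetilde\pi_{m+T}^v(|\theta-\theta_\circ^v|\ge z)\le C(\Lambda+T\sigma+\vartheta). \tag{13}$$

**Step 4. Summing up.** Average (13) over $\Sigma$, the seed, the units and the windows. Each $L_n^v$ appears in at most $T$ windows. The first $T$ times contribute at most $T/N\le T\delta$. By (11),
$$\frac1{Nd}\sum_{n,v}\mathbf E\,\widetilde\pi_n^v(|\theta-\theta_\circ^v|\ge z)\le C\big(T\delta+e^{-c_0Tz^2}\big).$$
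For $\sqrt\delta\le z\le\sqrt{d_\theta}$, choose $T=\lceil\log(1/\delta)/(c_0z^2)\rceil$. The right side is then at most $C\delta\log(1/\delta)/z^2$. Integrating against $2z\,dz$, with the trivial bound for $z<\sqrt\delta$, gives
$$\frac1{Nd}\sum_{n,v}\mathbf E\int|\theta-\theta_\circ^v|^2\,d\widetilde\pi_n^v\le C\delta\log^2(1/\delta).$$
By Lemma 4, replacing $\widetilde\pi_n^v$ by $\widehat\pi_n^v$ costs at most $C\sigma$. Finally use $|\theta_\circ^v-\theta_*^v|^2\le d_\theta h^2$ and Jensen's inequality. ∎

## Appendix F. Proof of Theorem 2

In both models, $\varphi^v(x)=x$ and $Y_n=X_n+\xi_n$. The vectors $\xi_n,\zeta_n$ are independent standard Gaussians. Proposition 1(a) shows that the gains are at most one. Assumption 1 follows from the formula for the Rényi divergence between Gaussian shifts.

**(a)** Let $W=\kappa(\mathbf 1\mathbf 1^\top-I)/(d-1)$. Then $\|W\|_{\rm op}=\kappa$ and $\|W\|_F^2=\kappa^2d/(d-1)$. Take
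$$X_1=\tau\zeta_1,\qquad X_{n+1}=X_n+\tau(WX_n+\zeta_{n+1}).$$
The block filter is Gaussian. Its prediction variance $s_n$ and posterior variance $u_n$ are the same at all units, and
$$s_1=\tau^2,\qquad u_n=\frac{s_n}{1+s_n},\qquad s_{n+1}=u_n+\tau^2\Big(1+\frac{\kappa^2u_n}{d-1}\Big).$$
The sequence $u_n$ increases to a limit $u$ satisfying $u^2/(1-u)\le\tau^2(1+\kappa^2u)$. Hence $u\le\tau+\tau^2\kappa^2$. Since $\kappa>1$, we can choose $\tau>0$, depending only on $\kappa$, so small that
$$\varrho:=(1+\tau\kappa)(1-\tau-\tau^2\kappa^2)>1,\qquad s_n\le1,\qquad(1+\tau\kappa)^2+\tau^2\le2 .$$

Write $\overline x=d^{-1/2}\sum_vx^v$. Let $Z_n$ be $\overline X_n$ minus its block prediction mean. Then
$$Z_{n+1}=(1+\tau\kappa)\{(1-u_n)Z_n-u_n\overline\xi_n\}+\tau\overline\zeta_{n+1}.$$
The variables $Z_n,\overline\xi_n,\overline\zeta_{n+1}$ are independent and centered, so $\mathbf EZ_N^2\ge\tau^2\varrho^{2(N-1)}$.

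The exact prediction mean of $\overline X_N$ has mean squared error at most two. For $N\ge2$, this follows by comparison with the predictor $(1+\tau\kappa)\overline Y_{N-1}$. By orthogonality, the two prediction means differ in mean square by at least $\mathbf EZ_N^2-2$.

Both forecasts of $\overline Y_N$ are Gaussian, and the block forecast has variance at most two. Keep only the last term of the chain rule and apply data processing. This gives
$$\mathbf E[\ell-\widetilde\ell]\ge\big(\tau^2\varrho^{2(N-1)}-2\big)/4 .$$

**(b)** Set $X_n=\zeta_n$ for odd $n$, and $X_n=(I+A)X_{n-1}+\zeta_n$ for even $n$. At even times, the exact forecast of $Y_n$ is Gaussian with covariance
$$\Omega=2I+\tfrac12(I+A)(I+A)^\top,\qquad2I\preceq\Omega\preceq4I .$$
For $u\ne v$, nonnegativity gives $\Omega_{uv}\ge(A_{uv}+A_{vu})/2$. The correlation matrix $\Omega_0$ therefore has trace $d$, eigenvalues in $(0,2]$, and
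$$\|\Omega_0-I\|_F^2\ge\|A\|_F^2/32 .$$
The smallest relative entropy from this forecast to a product measure is attained at the product of its marginals. It equals $-\frac12\log\det\Omega_0$. Since $x-1-\log x\ge(x-1)^2/4$ on $(0,2]$, it is at least
$$\|\Omega_0-I\|_F^2/8\ge\|A\|_F^2/256 .$$
Sum over the even times. ∎
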